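\documentclass[pra,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\allowdisplaybreaks

\begin{document}
\title{Optimal sample complexity of learning displacement amplitudes without conjugate states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Joint measurements on a $d$-dimensional state and its complex conjugate reveal all of its displacement amplitudes to precision $\eps$ from $\mathcal{O}(\ln d/\eps^4)$ copies. King, Wan and McClean showed that measuring $\rho^{\otimes K}$ instead takes $\Omega(\sqrt d/(K\eps^2))$ copies, for prime $d$ and $K\le 1/(12\eps)$, and later work raised $\sqrt d$ to $d$. Here we determine the cost of doing without $\rho^*$. For every $d\geq 3$ and all $K\le\max\{1/\eps,1/(\eps^2\ln d)\}$, the optimal number of copies is $\Theta\big((1+d/\sqrt K)\ln d/\eps^2\big)$. This holds for nonadaptive protocols at every precision, and for adaptive protocols when $\eps\le d^{-\Omega(1)}$. At other precisions adaptivity saves at most the logarithm. The same formula holds up to a factor $d^{o(1)}$ for all $K=o(\ln d/\eps^2)$. For $\eps=d^{-o(1)}$ this range is the largest possible, so replacing the pair $\rho\otimes\rho^*$ takes a memory of $\Theta(\ln d/\eps^2)$ copies of $\rho$. The proof rests on a new bound for the information carried by correlations among $k$ of the $K$ copies, valid at every order $k$.
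\end{abstract}
\maketitle

\section{Introduction}

How many times a quantum state must be prepared before we can predict its properties depends on how many copies can be measured together. With unrestricted joint measurements, shadow tomography estimates a long list of expectation values from polylogarithmically many copies~\cite{Aar18}. With one copy at a time, even the Pauli operators require a number of copies proportional to the dimension~\cite{HKP21,CCHL21}. Devices will lie between these extremes, so we would like to know what a memory holding $K$ copies is worth.

For qubit Pauli operators, two copies already remove the exponential cost~\cite{HKP21,CGY24}. King, Wan and McClean~\cite{KWM} found that the displacement operators of a $d$-level system behave differently. Their expectation values can be learned to precision $\eps$ from $\mathcal{O}(\ln d/\eps^4)$ copies of $\rho\otimes\rho^*$. The main theorem of Ref.~\cite{KWM} shows that the conjugate matters: for prime $d$ and $K\le1/(12\eps)$, a learner measuring $\rho^{\otimes K}$ needs $\Omega(\sqrt d/(K^2\eps^2))$ measurements.

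This bound has since been strengthened. Using the $\chi^2$ method of Chen, Gong and Ye~\cite{CGY24}, N\"oller, Tran, Gachechiladze and Kueng~\cite{NTGK} proved a bound for many qudits. For a single qudit of prime dimension and $K<d$, it gives
\begin{equation}\label{eq:previous}
\Omega\Big(\frac{d}{K^2\eps^2}\,e^{-\mathcal{O}(K\eps)}\Big)
\end{equation}
measurements. Bounds for $K=\mathcal{O}(1/\eps)$ with the same dependence on $K$ are known for channels~\cite{SKJ} and for bosonic states~\cite{CO25}. At constant precision, the need for $K=\Omega(\ln d)$ also appears in Ref.~\cite{OneMany}. For general observables at high precision, Ref.~\cite{CGZ} shows that $K$-copy measurements save at most a factor $\mathcal{O}(K)$ in copies.

Two gaps remain. First, Eq.~\eqref{eq:previous} allows the number of copies to fall as $1/K$, whereas the estimator of Pelecanos, Spilecki and Wright~\cite{PSW} achieves $1/\sqrt K$. For full tomography $1/\sqrt K$ is known to be optimal~\cite{CLL,KLMR,NZ}, but estimating displacement amplitudes yields full tomography only when $\eps\lesssim1/d$. Second, Eq.~\eqref{eq:previous} decays exponentially beyond $K\approx1/\eps$, whereas shadow tomography becomes available only near $K\approx1/\eps^2$~\cite{JHL,GPSTW}.

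In this work we close both gaps. We prove a lower bound with the optimal dependence on $d$, $K$ and $\eps$. It applies to quadratically larger memories than before and does not require $d$ to be prime. The lower bound is our contribution. The upper bounds that match it follow from existing techniques.

\section{The cost of learning without conjugate states}

Let $\omega=e^{2\pi i/d}$, and let $X\ket j=\ket{j+1 \bmod d}$ and $Z\ket j=\omega^j\ket j$. For $x=(q,p)\in\{0,\dots,d-1\}^2\cong\mathbb{Z}_d^2$, the displacement operator is
\begin{equation}
D_x=e^{i\pi qp/d}X^qZ^p .
\end{equation}
The numbers $\Tr(D_x\rho)$ are the \emph{displacement amplitudes} of $\rho$. The task and the model are those of Ref.~\cite{KWM}.

\begin{task}\label{task}
Given copies of an unknown state $\rho$ on $\mathbb{C}^d$, output estimates of $|\Tr(D_x\rho)|$ for all $x\in\mathbb{Z}_d^2$. With probability at least $2/3$, all of the estimates must be accurate to within $\eps$.
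\end{task}

\begin{definition}
A \emph{$K$-copy protocol} makes $T$ measurements, each an arbitrary POVM on a fresh $\rho^{\otimes K}$, and keeps only classical information between them. It consumes $KT$ copies. Each POVM may depend on random bits and on earlier outcomes. The protocol is \emph{nonadaptive} if the POVMs do not depend on earlier outcomes.
\end{definition}

The model also covers protocols that measure $(\rho^*)^{\otimes K}$ in some rounds, since this is the same as applying the conjugate POVM to $\rho^{\otimes K}$. It excludes only measurements across $\rho$ and $\rho^*$. Our bounds are expressed through
\begin{equation}
T_0=\frac{1}{K\eps^2}\Big(1+\frac{d}{\sqrt K}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $d\ge3$, $K\ge1$ and $0<\eps\le1/24$, every $K$-copy protocol for Task~\ref{task} makes
\begin{equation}\label{eq:main}
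T\ \ge\ c\,T_0\,\Lambda\,\exp\Big(-C\eps\min\big\{K,\sqrt{K\ln d}\big\}\Big)
\end{equation}
measurements, where $\Lambda=\ln\min\{d,1/\eps\}$. For nonadaptive protocols the bound holds with $\Lambda=\ln d$.
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:degree}. In the range $K\le1/(12\eps)$, Theorem~\ref{thm:main} improves on Ref.~\cite{KWM} by a factor $\Omega(\Lambda\sqrt{dK})$ and on Eq.~\eqref{eq:previous} by a factor $\Omega(\Lambda\sqrt K)$. For larger memories it replaces $K\eps$ in the exponent by $\eps\sqrt{K\ln d}$. Combining it with the estimator of Ref.~\cite{PSW} gives the sample complexity.

\begin{theorem}\label{thm:tight}
Let $d\ge3$, $0<\eps\le1/24$ and $K\le\max\{1/\eps,\,1/(\eps^2\ln d)\}$. The optimal number of copies for nonadaptive $K$-copy protocols for Task~\ref{task} is
\begin{equation}\label{eq:tight}
\Theta\bigg(\Big(1+\frac d{\sqrt K}\Big)\frac{\ln d}{\eps^2}\bigg).
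\end{equation}
Adaptivity saves at most a factor $\mathcal{O}(1+\ln d/\ln(1/\eps))$, which is a constant when $\eps\le d^{-\Omega(1)}$. For all $K=o(\ln d/\eps^2)$, Eq.~\eqref{eq:tight} gives the adaptive and the nonadaptive complexity up to a factor $d^{o(1)}$.
\end{theorem}

The matching protocol is described in Appendix~\ref{app:upper}. It also recovers the phases, so in this range the magnitudes are as expensive as the full amplitudes.

\section{The memory needed to replace the conjugate}

With conjugate states, a memory of two copies makes the task sample efficient. We can now identify the size of an ordinary memory that does the same.

\begin{theorem}\label{thm:memory}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds for all sufficiently large $d$. If $d^{-1+\gamma}\le\eps\le1/24$ and $K\le c_\gamma\ln d/\eps^2$, then Task~\ref{task} requires at least $d^{\gamma/2}$ measurements. Conversely, there is an absolute constant $C$ such that $\mathcal{O}(\ln d/\eps^2)$ measurements suffice whenever $K\ge C\ln d/\eps^2$.
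\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $\eps=d^{-o(1)}$, the smallest memory that permits $\poly(\ln d,1/\eps)$ copies is therefore $K=\Theta(\ln d/\eps^2)$. Equation~\eqref{eq:previous} gives only $K=\Omega(\ln d/\eps)$.

The change at this scale is abrupt. Take $\eps=d^{-1/10}$. With $K=\lfloor d^{1/5}/\ln d\rfloor$, where the earlier bounds give no obstruction, Theorem~\ref{thm:tight} shows that the optimal number of copies is $\Theta(d^{11/10}\ln^{3/2}d)$. If the memory is enlarged by a factor $\mathcal{O}(\ln^3d)$, one measurement on $\mathcal{O}(\ln^2d/\eps^2)=\mathcal{O}(d^{1/5}\ln^2d)$ copies solves the task~\cite{JHL,GPSTW}.

\section{Why copies of $\rho$ cannot imitate $\rho^*$}

As in Refs.~\cite{KWM,NTGK}, the hard states are maximally mixed apart from a bias of order $\eps$ along one unknown displacement. Expanding $K$ copies of such a state produces operators $D_x^a=D_x^{a_1}\otimes\dots\otimes D_x^{a_K}$, indexed by vectors $a\in\{0,\pm1\}^K$. Those proofs bound the terms one at a time and add the results. There are about $K^k$ terms of order $\eps^k$, which is why $K\eps$ appears in Eq.~\eqref{eq:previous}.

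We treat all terms of the same order together. Exchanging $D_x^a$ and $D_y^b$ produces a phase whose exponent is proportional to the inner product $a\cdot b$. If $a\cdot b\ne0$, this phase oscillates with $x$ and $y$, and we gain a factor of $d$. Most pairs, however, have disjoint supports and no such gain. We remove all pairs with $a\cdot b=0$ by a sum-of-squares inequality which inserts the weight $(a\cdot b)^2$. It is an operator form of the argument behind the Welch bound~\cite{Welch}. We then transpose the indices $x,y$ and control the resulting operator by noncommutative hypercontractivity~\cite{RX,CB}. Its leading part contains a sum of $K$ swaps, which has typical size $\sqrt K$. For $k=1$ this reduces to the Schur--Weyl mechanism found by Chen, Li and Liu for tomography~\cite{CLL}. What is new is that the same saving holds at every order.

The argument uses the positivity of $a\cdot b=\sum_ia_ib_i$ as a quadratic form. A register holding $\rho^*$ would contribute with a minus sign. On $\rho\otimes\rho^*$ the vector $(1,1)$ then has length zero, and the corresponding operators commute for all $x$. This is the kind of commuting family that Ref.~\cite{KWM} measures.

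\section{Conclusions and outlook}

Without the conjugate state, a memory of $K$ copies saves only a factor of about $\sqrt K$ in learning displacement amplitudes, until $K$ is of order $\ln d/\eps^2$. At that point the memory holds as many copies as one would need samples to estimate $d^2$ classical expectation values.

Some questions remain open. When $\eps=d^{-o(1)}$, we do not know whether adaptivity can remove part of the factor $\ln d$. For $K$ between the tight range of Theorem~\ref{thm:tight} and $o(\ln d/\eps^2)$, our bounds differ by a factor $d^{o(1)}$. Finally, as in Ref.~\cite{KWM}, the quantum memory is emptied after each measurement, and our proof does not cover memories that persist between rounds.

\appendix

\section{Background}\label{app:background}

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. We set
\begin{equation}
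L=\ln d\ge1,\qquad L_K=\min\{K,L\}.
\end{equation}
The normalized trace on any matrix algebra is $\tau$, and $\|Y\|$ is the operator norm. Schatten norms are normalized, so $\|Y\|_r=\tau(|Y|^r)^{1/r}\le\|Y\|$. We call the $K$ factors of $(\mathbb{C}^d)^{\otimes K}$ \emph{sites}. The operator $A^{(i)}$ is $A$ acting on site $i$, and $A^S=\prod_{i\in S}A^{(i)}$ for $S\subseteq[K]$. We write POVMs with finitely many outcomes. The general case follows on replacing sums by integrals.

\subsection{Displacement operators}

For $x=(q,p)$ and $y=(q',p')$, put $[x,y]=pq'-qp'$. Then
\begin{equation}\label{eq:weyl}
D_xD_y=\omega^{[x,y]}D_yD_x,\qquad \Tr(D_x^\dagger D_y)=d\,\delta_{xy},
\end{equation}
and $D_x^\dagger$ equals $D_{-x}$ up to a phase. Let $\cX\subset\mathbb{Z}_d^2$ contain one point from each pair $\{x,-x\}$ with $x\ne-x$. Its size is $(d^2-1)/2$ for odd $d$ and $(d^2-4)/2$ for even $d$. For $d\ge3$ this gives
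\begin{equation}
\max\{d+1,d^2/4\}\le|\cX|\le d^2 .
\end{equation}
Define the Hermitian operators $E_x=D_x+D_x^\dagger$. For $x,y\in\cX$,
\begin{equation}\label{eq:E}
\|E_x\|\le2,\qquad\Tr E_x=0,\qquad\Tr(D_yE_x)=d\,\delta_{xy},\qquad\Tr(E_xE_y)=2d\,\delta_{xy}.
\end{equation}
Moreover, for distinct $x,y\in\cX$, all of the operators $D_x^{\pm1}$ and $D_x^{\pm1}D_y^{\pm1}$ are traceless.

\subsection{Two standard facts}

\begin{fact}[\cite{RX}; see also \cite{CB}]\label{fact:RX}
Let $r\ge2$. Suppose $A$ acts as the identity on some tensor factor, and the partial trace of $B$ over that factor is zero. Then $\|A+B\|_r^2\le\|A\|_r^2+(r-1)\|B\|_r^2$.
\end{fact}

For a partition $\lambda$ of $K$, let $\Pi_\lambda$ project onto the $\lambda$-isotypic subspace of $(\mathbb{C}^d)^{\otimes K}$ under permutations of the sites. Define
\begin{equation}
h=\sum_\lambda\lambda_1\Pi_\lambda .
\end{equation}
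This is a linear combination of permutations, so it commutes with every permutation-invariant operator.

\begin{fact}\label{fact:SW}
(a) \cite{OV} Adjoin a site $0$ of dimension $d$. On the range of $\id\otimes\Pi_\lambda$, every eigenvalue of $\sum_{i=1}^K\SWAP_{0i}$ is the content (column minus row) of a box that can be added to $\lambda$. In particular, $\sum_i\SWAP_{0i}\preceq\id\otimes h$.

(b) \cite{OW} The outcome of measuring $\{\Pi_\lambda\}$ on $\rho^{\otimes K}$ is distributed as the RSK shape of a word of $K$ independent letters drawn from the spectrum of $\rho$. Its first row $\lambda_1$ is the length of the longest weakly increasing subsequence. Its number of rows $\ell(\lambda)$ is the length of the longest strictly decreasing subsequence.
\end{fact}

\section{Sample complexity lower bounds}\label{app:lower}

For $0<\eta\le1/4$ and $x\in\cX$, define the state
\begin{equation}
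\rho_x=\frac1d(\id+\eta E_x).
\end{equation}
We derive Theorem~\ref{thm:main} from the following bound on the information in one measurement. Relative entropy in nats is written $\KL$.

\begin{proposition}\label{prop:one}
Let $K\le d^2$ and $\kappa=K\eta^2$. Fix a POVM on $K$ copies, and let $P_0$ and $P_x$ be its outcome distributions on $(\id/d)^{\otimes K}$ and $\rho_x^{\otimes K}$. For $x$ uniform in $\cX$, both $\E_x\KL(P_x\|P_0)$ and $\E_x\KL(P_0\|P_x)$ are at most
\begin{equation}
\Delta=\frac{CK^{3/2}\eta^2}{d}\exp\big(C\kappa+C\sqrt{\kappa L_K}\big).
\end{equation}
\end{proposition}

\subsection{From one measurement to a protocol}

\begin{proof}[Proof of Theorem~\ref{thm:main} using Proposition~\ref{prop:one}]
Set $\eta=6\eps$. Let $\hat B$ be the set of $x\in\cX$ whose estimate exceeds $3\eps/2$. We include the protocol's random bits in its transcript.

By Eq.~\eqref{eq:E}, on input $\rho_x$ we have $\hat B=\{x\}$ with probability at least $2/3$. For uniform $x$, Fano's inequality gives
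\begin{equation}\label{eq:fano}
I(x:\text{transcript})\ge\tfrac23\ln|\cX|-\ln2\ge L/6 .
\end{equation}
In particular $T\ge1$.

\medskip\noindent\textbf{Extreme parameters.}
If $K\eps^2>L$, then $T_0\Lambda\le1+d$ and the exponential in Eq.~\eqref{eq:main} is at most $d^{-C}$. The claim then follows from $T\ge1$.

If $K>d^2$, then $T_0\le2/(K\eps^2)$. The quantum relative entropy of $\rho_x$ with respect to $\id/d$ is at most $\ln\tau((\id+\eta E_x)^2)\le2\eta^2$. By Holevo's bound, the information in Eq.~\eqref{eq:fano} is at most $2KT\eta^2$. Hence $T\ge cT_0L$.

We may now assume $K\le d^2$ and $K\eps^2\le L$. Then $K\eps^2\le L_K$, so $K\eps^2\le\eps\sqrt{KL_K}$. Also $T_0\le2d/(K^{3/2}\eps^2)$. Therefore
\begin{equation}
\Delta\le CT_0^{-1}\exp\big(C\eps\sqrt{KL_K}\big),
\end{equation}
and it suffices to prove $T\Delta\ge c\Lambda$.

\medskip\noindent\textbf{Nonadaptive protocols.}
The information in Eq.~\eqref{eq:fano} is at most the average over $x$ of the relative entropy of the transcript on $\rho_x$ with respect to the transcript on $\id/d$. Given the random bits, the rounds are independent. Proposition~\ref{prop:one} thus gives $L/6\le T\Delta$.

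\medskip\noindent\textbf{Adaptive protocols.}
We hide $x$ among several other biased displacements, all of which the learner must find. Let
\begin{equation}
m=\min\big\{\lfloor1/(12\eps)\rfloor,\lfloor|\cX|/2\rfloor\big\}\ge2 .
\end{equation}
Then $\ln(2m)\ge\frac13\ln\min\{d,1/\eps\}$. For $B\subset\cX$ with $|B|\le m$, define
\begin{equation}
\varrho_B=\frac1d\Big(\id+3\eps\sum_{y\in B}E_y\Big),\qquad
\mathcal{C}_B(\rho)=\frac12\rho+\frac{\Tr\rho}{2d}\Big(\id+6\eps\sum_{y\in B}E_y\Big).
\end{equation}
Since $12\eps m\le1$, these are a state and a channel. They satisfy $\mathcal{C}_B(\id/d)=\varrho_B$, and $\mathcal{C}_B(\rho_x)=\varrho_{B\cup\{x\}}$ for $x\notin B$. On input $\varrho_B$, a successful run has $\hat B=B$.

Choose a uniformly random $B\subset\cX$ of size $m-1$, and then a uniformly random $x\in\cX\setminus B$. In the first experiment the input is $\varrho_B$, and in the second it is $\varrho_{B'}$ with $B'=B\cup\{x\}$. The event $\hat B=B$ has probability at least $2/3$ in the first experiment.

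In the second experiment, condition on $B'$ and on the transcript. Then $x$ is still uniform in $B'$. The equation $\hat B=B'\setminus\{x\}$ holds for at most one $x\in B'$, and only if the run has failed. So the event $\hat B=B$ has probability at most $1/(3m)$. By data processing, the relative entropy of the law of $(B,x,\text{transcript})$ in the first experiment with respect to its law in the second is at least
\begin{equation}\label{eq:binary}
\tfrac23\ln(2m)-\tfrac13\ln3\ge\tfrac13\ln(2m).
\end{equation}

We now expand this relative entropy by the chain rule. The history before each round is drawn from the first experiment, so given $B$ it is independent of $x$. Fix $B$ and the history. The next POVM, preceded by $\mathcal{C}_B^{\otimes K}$, is a fixed POVM applied to $(\id/d)^{\otimes K}$ in the first experiment and to $\rho_x^{\otimes K}$ in the second. The round contributes the average of $\KL(P_0\|P_x)$ over $x\in\cX\setminus B$. This is at most $2\Delta$, because $|B|\le|\cX|/2$. Comparing with Eq.~\eqref{eq:binary} gives $2T\Delta\ge\frac13\ln(2m)\ge\Lambda/9$.
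\end{proof}

\subsection{Information in one measurement}

Given a POVM $\{M_s\}$ with nonzero elements, put $w_s=\tau(M_s)$ and $\sigma_s=M_s/\Tr M_s$. Then
\begin{equation}\label{eq:complete}
\sum_sw_s\sigma_s=\id/d^K .
\end{equation}
We have $P_0(s)=w_s$ and $P_x(s)=w_sf_x(s)$, where $f_x(s)=\Tr(\sigma_sF_x)$ and
\begin{equation}\label{eq:expand}
F_x=(\id+\eta E_x)^{\otimes K}=\id+\sum_{k=1}^K\eta^kH_{x,k},\qquad H_{x,k}=\sum_{|S|=k}E_x^S .
\end{equation}
The next lemma is the main technical result. It is proved in Appendix~\ref{app:degree}.

\begin{lemma}\label{lem:degree}
For $1\le k\le K\le d^2$ and every POVM,
\begin{equation}
\sum_sw_s\sum_{x\in\cX}\big[\Tr(\sigma_sH_{x,k})\big]^2\le C^k\,d\,K^{3/2}\Big(\frac{K(2k+L_K)}{k^2}\Big)^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:one} using Lemma~\ref{lem:degree}]
Let $\chi^2=\E_x\sum_sw_s(f_x(s)-1)^2$. Apply the triangle inequality in $L^2$ to Eq.~\eqref{eq:expand}, and use $|\cX|\ge d^2/4$. This gives
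\begin{equation}
\chi\le\Big(\frac{4CK^{3/2}\eta^2}{d}\Big)^{1/2}\sum_{k\ge1}\Big(\frac{C\kappa(2k+L_K)}{k^2}\Big)^{(k-1)/2}.
\end{equation}
Write $j=k-1$. Since $(u+v)^{j/2}\le(2u)^{j/2}+(2v)^{j/2}$ for $u,v\geq 0$, and $k^j\ge j!$, the $k$-th summand is at most
\begin{equation}
\Big(\frac{(4C\kappa)^j}{j!}\Big)^{1/2}+\frac{(2C\kappa L_K)^{j/2}}{j!}.
\end{equation}
By Cauchy--Schwarz with weights $2^{-j}$, the first terms sum to at most $\sqrt2e^{4C\kappa}$. The second terms sum to $e^{\sqrt{2C\kappa L_K}}$. After enlarging $C$,
\begin{equation}\label{eq:chi}
\chi^2\le\frac{CK^{3/2}\eta^2}{d}\exp\big(C\kappa+C\sqrt{\kappa L_K}\big).
\end{equation}
The first claim follows from $\E_x\KL(P_x\|P_0)\le\chi^2$.

For the other direction, fix $x$ and write $f=f_x(s)>0$. Since $\sum_sw_sf=1$ and $\ln f\ge1-1/f$,
\begin{equation}\label{eq:reverse}
\KL(P_0\|P_x)=\sum_sw_s(f-1-\ln f)\le\sum_sw_s\frac{(f-1)^2}{f}.
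\end{equation}

\medskip\noindent\textbf{Case 1:} $K\le L$. Here $1/f\le(1-2\eta)^{-K}\le e^{4\eta K}=e^{4\sqrt{\kappa L_K}}$, and the claim follows from Eq.~\eqref{eq:chi}.

\medskip\noindent\textbf{Case 2:} $K>L$. For any $R,t>0$, separating $f\ge e^{-R}$ from $f<e^{-R}$ shows that
\begin{equation}\label{eq:split}
\frac{(f-1)^2}{f}\le e^R(f-1)^2+e^{-Rt}f^{-1-t}.
\end{equation}
For $|u|\le1/2$ we have $-\ln(1+u)\le-u+u^2$. Hoeffding's lemma and Eq.~\eqref{eq:E} therefore give, for $\theta\ge1$,
\begin{equation}
\tau\big((\id+\eta E_x)^{-\theta}\big)\le e^{4\theta\eta^2}\tau(e^{-\theta\eta E_x})\le e^{6\theta^2\eta^2}.
\end{equation}
By Jensen's inequality and Eq.~\eqref{eq:complete},
\begin{equation}
\sum_sw_sf^{-1-t}\le\tau(F_x^{-1-t})\le e^{6\kappa(1+t)^2}\le e^{12\kappa+12\kappa t^2}.
\end{equation}
Choose $t=\sqrt{L/\kappa}$ and $R=2+13\sqrt{\kappa L}$, so that $Rt=2t+13L$. The last term of Eq.~\eqref{eq:split} then contributes at most
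\begin{equation}
\frac{e^{12\kappa-2t}}{d}\le\frac{e^{12\kappa}}{t^2d}\le\frac{\kappa e^{12\kappa}}{d}
\end{equation}
to Eq.~\eqref{eq:reverse}. Thus $\E_x\KL(P_0\|P_x)\le e^R\chi^2+\kappa e^{12\kappa}/d$. Since $\kappa\le K^{3/2}\eta^2$, this is at most $\Delta$ after enlarging $C$.
\end{proof}

\section{Correlations among $k$ copies}\label{app:degree}

This appendix proves Lemma~\ref{lem:degree}. The proof uses three auxiliary results, Lemmas~\ref{lem:fourier}, \ref{lem:hyper} and~\ref{lem:swap}, which appear in the last subsection.

Fix $k$ and abbreviate $H_x=H_{x,k}$. All indices $x,y$ range over $\cX$. Let $\cA$ be the set of $a\in\{0,\pm1\}^K$ with exactly $k$ nonzero entries. Put $D_x^a=\bigotimes_iD_x^{a_i}$, so that $H_x=\sum_{a\in\cA}D_x^a$. Inner products $a\cdot b$ are taken over the integers. Define
\begin{equation}\label{eq:Q}
r=2+\frac Lk,\qquad Q=\frac Kk\min\Big\{r,\frac Kk\Big\},\qquad\text{so that}\qquad\frac Kk\le Q\le\frac{K(2k+L_K)}{k^2}.
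\end{equation}

\subsection{Removing the commuting terms}

For $i,j\in[K]$, let $H_x^{ij}=\sum_{a\in\cA}a_ia_jD_x^a$. These operators are Hermitian because $\cA=-\cA$, and $\sum_iH_x^{ii}=kH_x$. For a real vector $g\in\mathbb{R}^\cX$, put $A^{ij}=\sum_xg_xH_x^{ij}$. For any state $\sigma$, Cauchy--Schwarz gives
\begin{align}
k^2\Big(\sum_xg_x\Tr(\sigma H_x)\Big)^2
&=\Big(\sum_i\Tr(\sigma A^{ii})\Big)^2\le K\sum_i\Tr\big(\sigma(A^{ii})^2\big)\le K\sum_{i,j}\Tr\big(\sigma(A^{ij})^2\big)\nonumber\\
&=K\sum_{x,y}g_xg_y\Tr(\sigma\Gamma_{xy}),\label{eq:welch}
\end{align}
where
\begin{equation}
\Gamma_{xy}=\sum_{i,j}H_x^{ij}H_y^{ij}=\sum_{a,b\in\cA}(a\cdot b)^2D_x^aD_y^b .
\end{equation}
Pairs with $a\cdot b=0$ no longer appear.

Introduce an auxiliary register $\mathbb{C}^\cX$. Bold symbols denote operators on $\mathbb{C}^\cX\otimes(\mathbb{C}^d)^{\otimes K}$. Define
\begin{equation}
\mathbf{\Gamma}=\sum_{x,y}\ket y\bra x\otimes\Gamma_{xy}.
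\end{equation}
The transposed order $\ket y\bra x$ is deliberate. It does not change expectation values in states $\ket g\bra g\otimes\sigma$ with real $g$, and it is needed in Lemmas~\ref{lem:fourier} and~\ref{lem:swap}.

For each outcome $s$, let $g_s$ be a real unit vector parallel to $(\Tr(\sigma_sH_x))_{x}$, chosen arbitrarily if that vector is zero. Set
\begin{equation}
\mathbf{\Omega}=\sum_sw_s\ket{g_s}\bra{g_s}\otimes\sigma_s .
\end{equation}
Averaging Eq.~\eqref{eq:welch} over $s$ yields
\begin{equation}
\sum_sw_s\sum_x[\Tr(\sigma_sH_x)]^2\le\frac K{k^2}\Tr(\mathbf{\Omega\Gamma}).
\end{equation}
In view of Eq.~\eqref{eq:Q}, Lemma~\ref{lem:degree} will follow once we prove
\begin{equation}\label{eq:goal}
\Tr(\mathbf{\Omega\Gamma})\le C^kd\sqrt K\,Q^{k-1}.
\end{equation}

We use two properties of the state $\mathbf{\Omega}$, both consequences of Eq.~\eqref{eq:complete}. Its marginal on the sites is maximally mixed, and $\mathbf{\Omega}\preceq\id/d^K$. By the second property, its density $|\cX|d^K\mathbf{\Omega}$ with respect to $\tau$ has operator norm at most $|\cX|$. This density also has $1$-norm equal to one. H\"older's inequality therefore gives, for every $\mathbf{Y}$,
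\begin{equation}\label{eq:holder}
|\Tr(\mathbf{\Omega Y})|\le|\cX|^{1/r}\|\mathbf{Y}\|_r\le e^{2k}\|\mathbf{Y}\|_r .
\end{equation}

\subsection{Bounding the remaining terms}

For $a,b\in\{0,\pm1\}^K$, $I\subseteq[K]$ and $i\in[K]$, define
\begin{align}
\mathbf{D}^a&=\sum_x\ket x\bra x\otimes D_x^a,&\mathbf{N}_{a,b}&=\sum_{x\ne y}\ket y\bra x\otimes D_x^aD_y^b,\\
\mathbf{E}^I&=\sum_x\ket x\bra x\otimes E_x^I,&\mathbf{W}_i&=\sum_{x\ne y}\ket y\bra x\otimes(E_xE_y)^{(i)} .
\end{align}
Lemma~\ref{lem:fourier} states that $\|\mathbf{N}_{a,b}\|\le2d|a\cdot b|$ when $a\cdot b\ne0$. Each $\mathbf{W}_i$ is a sum of four such operators with $|a\cdot b|=1$, so $\|\mathbf{W}_i\|\le8d$.

Call an operator \emph{centered on} $S\subseteq[K]$ if it acts as the identity on the sites outside $S$ and has zero partial trace over each site in $S$. Its action on the auxiliary register is unrestricted. We will sometimes count one or two fixed sites as part of that register. Suppose $\mathbf{Y}=\sum_{|S|\le n}\mathbf{Y}_S$ with $0\le n\le2k$, where $\mathbf{Y}_S$ is centered on $S$ and $\|\mathbf{Y}_S\|\le\beta$. Then Lemma~\ref{lem:hyper} gives
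\begin{equation}\label{eq:centered}
\|\mathbf{Y}\|_u\le C^k\beta\,Q^{n/2}\qquad\text{for }2\le u\le4r .
\end{equation}

Split $\mathbf{\Gamma}=\mathbf{\Gamma}_{\rm diag}+\mathbf{\Gamma}_1+\mathbf{\Gamma}_2$. The first part contains the terms with $x=y$. Among the terms with $x\ne y$, the part $\mathbf{\Gamma}_1$ contains those where the supports of $a$ and $b$ share exactly one site. The part $\mathbf{\Gamma}_2$ contains those where they share at least two. Pairs with disjoint supports have weight zero.

\medskip\noindent\textbf{Diagonal terms.}
We have $\mathbf{\Gamma}_{\rm diag}=\sum_{i,j}(\mathbf{H}^{ij})^2$, where $\mathbf{H}^{ij}=\sum_{a\in\cA}a_ia_j\mathbf{D}^a$ is Hermitian. Count sites $i$ and $j$ as part of the register. Each nonzero term of $\mathbf{H}^{ij}$ is then centered on $\supp a\setminus\{i,j\}$. This set has size $k-1$ if $i=j$, and size $k-2$ otherwise. For $k=1$ only $i=j$ occurs. At most $2^k$ terms share a given set. Applying Eq.~\eqref{eq:centered} with $u=2r$, and then $K/Q\le k$, we get
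\begin{equation}\label{eq:diag}
\|\mathbf{\Gamma}_{\rm diag}\|_r\le\sum_{i,j}\|\mathbf{H}^{ij}\|_{2r}^2\le C^k\big(KQ^{k-1}+K^2Q^{k-2}\big)\le C^kKQ^{k-1}.
\end{equation}

\medskip\noindent\textbf{At least two shared sites.}
Each term $(a\cdot b)^2\mathbf{N}_{a,b}$ of $\mathbf{\Gamma}_2$ has operator norm at most $2dk^3$. It is centered on $\supp a\cup\supp b$, since $D_x^{\pm1}$, $D_y^{\pm1}$ and $D_x^{\pm1}D_y^{\pm1}$ are traceless for $x\ne y$. This set has size at most $2k-2$, and at most $9^{2k}$ pairs $(a,b)$ give the same set. Hence
\begin{equation}\label{eq:two}
\|\mathbf{\Gamma}_2\|_r\le C^kd\,Q^{k-1}.
\end{equation}

\medskip\noindent\textbf{Exactly one shared site.}
Here $(a\cdot b)^2=1$. Summing over the signs in $a$ and $b$ gives
\begin{equation}
\mathbf{\Gamma}_1=\sum_{\substack{i,\ |I|=|J|=k-1\\ \{i\},I,J\text{ pairwise disjoint}}}\mathbf{E}^J\mathbf{W}_i\mathbf{E}^I .
\end{equation}
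Define the Hermitian operators $\mathbf{G}=\sum_{|I|=k-1}\mathbf{E}^I$ and $\mathbf{W}=\sum_i\mathbf{W}_i$. Dropping the disjointness condition gives
\begin{equation}\label{eq:completed}
\mathbf{GWG}=\mathbf{\Gamma}_1+\mathbf{R}'+\mathbf{R}''.
\end{equation}
The remainder $\mathbf{R}'$ contains the triples with $i\notin I\cup J$ and $I\cap J\ne\emptyset$. The remainder $\mathbf{R}''$ contains those with $i\in I\cup J$. Both vanish for $k=1$, so take $k\ge2$ in bounding them. Every term is of the form
\begin{equation}
\mathbf{E}^J\mathbf{W}_i\mathbf{E}^I=\sum_{x\ne y}\ket y\bra x\otimes E_y^J(E_xE_y)^{(i)}E_x^I
\end{equation}
and has operator norm at most $8d\cdot4^{k-1}$.

By Eq.~\eqref{eq:E}, a term of $\mathbf{R}'$ is centered on $I\cup J\cup\{i\}$. This set has size at most $2k-2$, and it arises from at most $2k\cdot4^{2k}$ triples. Thus
\begin{equation}\label{eq:Rone}
\|\mathbf{R}'\|_r\le C^kd\,Q^{k-1}.
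\end{equation}
For $\mathbf{R}''$, fix $i$ and count site $i$ as part of the register. A term is then centered on $(I\cup J)\setminus\{i\}$. This set has size at most $2k-3$, and it arises from at most $4^{2k}$ pairs $(I,J)$. Apply Eq.~\eqref{eq:centered} for each $i$, and add the $K$ bounds. Since $K/\sqrt Q\le\sqrt{kK}$,
\begin{equation}\label{eq:Rtwo}
\|\mathbf{R}''\|_r\le C^kdK\,Q^{k-3/2}\le C^kd\sqrt K\,Q^{k-1}.
\end{equation}

It remains to treat $\mathbf{GWG}$. Write $\mathbf{h}=\id\otimes h$. Lemma~\ref{lem:swap} states that $\mathbf{W}\preceq2d\,\mathbf{h}$ and $\tau(h^2)\le CK$. The operator $\mathbf{G}$ is invariant under permutations of the sites, so it commutes with $\mathbf{h}$. By Cauchy--Schwarz,
\begin{equation}
\Tr(\mathbf{\Omega GWG})\le2d\Tr(\mathbf{\Omega h G}^2)\le2d\,\big[\Tr(\mathbf{\Omega h}^2)\big]^{1/2}\big[\Tr(\mathbf{\Omega G}^4)\big]^{1/2}.
\end{equation}
The marginal of $\mathbf{\Omega}$ on the sites is maximally mixed, so $\Tr(\mathbf{\Omega h}^2)=\tau(h^2)\le CK$. Each $\mathbf{E}^I$ is centered on $I$ and has norm at most $2^{k-1}$. Equations~\eqref{eq:holder} and~\eqref{eq:centered} therefore give $\Tr(\mathbf{\Omega G}^4)\le e^{2k}\|\mathbf{G}\|_{4r}^4\le C^kQ^{2k-2}$. We conclude that
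\begin{equation}\label{eq:leading}
\Tr(\mathbf{\Omega GWG})\le C^kd\sqrt K\,Q^{k-1}.
\end{equation}

\medskip\noindent\textbf{Combining the bounds.}
By Eq.~\eqref{eq:completed},
\begin{equation}
\mathbf{\Gamma}=\mathbf{GWG}+\big(\mathbf{\Gamma}_{\rm diag}+\mathbf{\Gamma}_2-\mathbf{R}'-\mathbf{R}''\big).
\end{equation}
The first term is bounded by Eq.~\eqref{eq:leading}. For the bracket, apply Eq.~\eqref{eq:holder} with Eqs.~\eqref{eq:diag}, \eqref{eq:two}, \eqref{eq:Rone} and~\eqref{eq:Rtwo}. The assumption $K\le d^2$ gives $K\le d\sqrt K$, and Eq.~\eqref{eq:goal} follows. This proves Lemma~\ref{lem:degree}, given the three lemmas below. \qed

\subsection{Auxiliary lemmas}

The first lemma plays the role of the operator norm bounds in Refs.~\cite{KWM,NTGK}. It holds in every dimension.

\begin{lemma}\label{lem:fourier}
If $a\cdot b\ne0$, then $\|\mathbf{N}_{a,b}\|\le2d|a\cdot b|$.
\end{lemma}
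\begin{proof}
Let $n=a\cdot b$. Equation~\eqref{eq:weyl} gives $D_x^aD_y^b=\omega^{n[x,y]}D_y^bD_x^a$. Hence
\begin{equation}
\mathbf{N}_{a,b}=\mathbf{D}^b\big((\Phi-\id)\otimes\id\big)\mathbf{D}^a,\qquad\Phi=\sum_{x,y\in\cX}\omega^{n[x,y]}\ket y\bra x .
\end{equation}
The outer factors are unitary. The matrix $\Phi$ is a submatrix of the matrix $\tilde\Phi$ given by the same formula on all of $\mathbb{Z}_d^2$. The $(x',x)$ entry of $\tilde\Phi^\dagger\tilde\Phi$ is $d^2$ if $n(x-x')=0$ in $\mathbb{Z}_d^2$, and is zero otherwise. Each row has $\gcd(n,d)^2\le n^2$ nonzero entries. Thus $\|\Phi\|\le d|n|$, and $\|\Phi-\id\|\le2d|n|$.
\end{proof}

The second lemma is the usual passage from uniform smoothness to hypercontractivity~\cite{CB}.

\begin{lemma}\label{lem:hyper}
Let $1\le k\le K$, $n\geq0$ and $u\ge2$. Let $\mathbf{Y}=\sum_{|S|\le n}\mathbf{Y}_S$ act on a register and at most $K$ sites, where $\mathbf{Y}_S$ is centered on $S$ and $\|\mathbf{Y}_S\|\le\beta$. Then
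\begin{equation}
\|\mathbf{Y}\|_u\le e^k\beta\Big(\frac Kk\min\Big\{u,\frac Kk\Big\}\Big)^{n/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $v\ge1$,
\begin{equation}\label{eq:count}
\sum_{j\le n}\binom Kjv^j\le\sum_{j\le n}\Big(\frac{vK}k\Big)^j\frac{k^j}{j!}\le e^k\Big(\frac{vK}k\Big)^n .
\end{equation}
With $v=1$, the triangle inequality gives $\|\mathbf{Y}\|_u\le e^k\beta(K/k)^n$.

For the other bound, split the sum according to whether $S$ contains the first site, and apply Fact~\ref{fact:RX}. Repeating this on each part for the remaining sites gives $\|\mathbf{Y}\|_u^2\le\sum_S(u-1)^{|S|}\|\mathbf{Y}_S\|_u^2$. By Eq.~\eqref{eq:count} with $v=u$, this is at most $e^k\beta^2(uK/k)^n$.
\end{proof}

\begin{lemma}\label{lem:swap}
We have $\mathbf{W}\preceq2d\,(\id\otimes h)$. If $K\le d^2$, then $\tau(h^2)\le CK$.
\end{lemma}
\begin{proof}
Map the register into two new $d$-dimensional systems $0$ and $0'$ by
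\begin{equation}
V\ket x=\frac1{\sqrt{2d}}\sum_{j,l}(E_x)_{jl}\ket j_0\ket l_{0'} .
\end{equation}
By Eq.~\eqref{eq:E}, $V$ is an isometry. Writing $\SWAP_{0i}=\sum_{j,j'}\ket{j'}\bra j_0\otimes\ket j\bra{j'}_i$, we find
\begin{equation}
\bra yV^\dagger\,\SWAP_{0i}\,V\ket x=\frac1{2d}\sum_{j,j',l}(E_x)_{jl}\overline{(E_y)_{j'l}}\,\ket j\bra{j'}_i=\frac1{2d}(E_xE_y)^{(i)} .
\end{equation}
The diagonal blocks omitted from $\mathbf{W}$ are positive semidefinite. By Fact~\ref{fact:SW}(a),
\begin{equation}
\mathbf{W}\preceq\mathbf{W}+\sum_x\ket x\bra x\otimes\sum_i(E_x^2)^{(i)}=2d\,V^\dagger\Big(\sum_i\SWAP_{0i}\Big)V\preceq2d\,(\id\otimes h).
\end{equation}

For the second claim, apply Fact~\ref{fact:SW}(b) to the maximally mixed state. A union bound over subsequences of length $n$ gives
\begin{equation}
\Pr[\lambda_1\ge n]\le\binom Kn\binom{d+n-1}nd^{-n}\le\Big(\frac{e^2K}{n^2}+\frac{e^2K}{nd}\Big)^n .
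\end{equation}
If $n\ge16\sqrt K$ and $K\le d^2$, the right side is at most $2^{-n}$. Hence $\tau(h^2)=\E\lambda_1^2\le CK$.
\end{proof}

\section{Matching upper bounds}\label{app:upper}

The protocols in this appendix are assembled from known results. We include them to show that Theorem~\ref{thm:main} is tight.

\subsection{Small memories}

\begin{proposition}\label{prop:small}
For every $K$, a nonadaptive $K$-copy protocol with $\mathcal{O}((1+T_0)\ln d)$ measurements estimates all displacement amplitudes to precision $\eps$ with probability at least $2/3$.
\end{proposition}
\begin{proof}
Theorems 1.3 and 1.4 of Ref.~\cite{PSW} give a measurement on $\rho^{\otimes K}$ whose output $\hat\rho$ satisfies $\E\hat\rho=\rho$ and, for every Hermitian $O$,
\begin{equation}
\mathrm{Var}[\Tr(O\hat\rho)]\le\frac2K\Tr(O^2\rho)+\frac{\E\,\ell(\lambda)}{K^2}\Tr(O^2).
\end{equation}
Here $\lambda$ is distributed as in Fact~\ref{fact:SW}(b). That fact gives $\Pr[\ell(\lambda)\ge n]\le\binom Kn/n!\le(e^2K/n^2)^n$, so $\E\,\ell(\lambda)=\mathcal{O}(\sqrt K)$.

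Let $O$ be one of the $2d^2$ observables $(D_x+D_x^\dagger)/2$ and $(D_x-D_x^\dagger)/2i$. Then $\|O\|\le1$, and the variance is $\mathcal{O}(1/K+d/K^{3/2})=\mathcal{O}(\eps^2T_0)$. Take the median of $\mathcal{O}(\ln d)$ means, each over $\mathcal{O}(1+T_0)$ measurements. With probability at least $2/3$, this estimates all of these observables to precision $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Suppose $K\le\max\{1/\eps,1/(\eps^2\ln d)\}$. Then $T_0\ge1$, and the exponential in Eq.~\eqref{eq:main} is at least $e^{-C}$. Theorem~\ref{thm:main} and Proposition~\ref{prop:small} place the optimal number of copies between $cKT_0\Lambda$ and $CKT_0\ln d$. This proves the first two claims.

If $K=o(\ln d/\eps^2)$, the exponential is $d^{-o(1)}$ and $1+T_0=\mathcal{O}(T_0\ln d)$. The two bounds then agree with Eq.~\eqref{eq:tight} up to a factor $d^{o(1)}$.
\end{proof}

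\subsection{Large memories}

We combine matrix multiplicative weights~\cite{AK,ACHKN} with a measurement that selects an observable of nearly maximal expectation. This selection problem, and its treatment by minimax and information theory, are from Appendix A of Ref.~\cite{COPW}. We give a proof of the form we use.

\begin{lemma}\label{lem:select}
Let $O_1,\dots,O_M$ be Hermitian with $\|O_j\|\le1$. There is a measurement on $K$ copies whose outcome $j$ satisfies, for every $\rho$,
\begin{equation}
\E\Tr(O_j\rho)\ge\max_i\Tr(O_i\rho)-2\sqrt{(\ln M)/K}.
\end{equation}
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to achieve this on average over an arbitrary finitely supported prior on $\rho$. Let a classical register $J$ hold a maximizing index for $\rho$, and let $A_1,\dots,A_K$ hold the copies. The chain rule gives $\sum_tI(J:A_t|A_{<t})\le\ln M$, so some $t$ has $I(J:A_t|A_{<t})\le(\ln M)/K$.

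The Fawzi--Renner theorem~\cite{FR} provides a channel from $A_{<t}$ to $JA_{<t}$ that recovers the state of $JA_{\le t}$ from that of $A_{\le t}$. The error in trace norm is at most $2\sqrt{I(J:A_t|A_{<t})}$. Our measurement applies this channel and reads $J$. Consider the observable $\sum_j\ket j\bra j\otimes O_j$ on $JA_t$, which has norm at most one. Its expectation is $\E\max_i\Tr(O_i\rho)$ in the original state and $\E\Tr(O_j\rho)$ in the recovered state. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
For the lower bound, let $C$ be the constant of Theorem~\ref{thm:main}, and take $c_\gamma\le1$ with $C\sqrt{c_\gamma}\le\gamma/4$. Then $T_0\ge d\eps/(K\eps^2)^{3/2}\ge d^\gamma/L^{3/2}$, and the exponential in Eq.~\eqref{eq:main} is at least $d^{-\gamma/4}$. Hence $T\ge d^{\gamma/2}$ for large $d$.

For the upper bound, let $O_1,\dots,O_M$ be the $M=4d^2$ observables $\pm(D_x+D_x^\dagger)/2$ and $\pm(D_x-D_x^\dagger)/2i$. Take $T\ge L$. In round $t$, form the density matrix
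\begin{equation}
\xi_t\propto\exp\Big(\sqrt{L/T}\sum_{u<t}O_{j_u}\Big).
\end{equation}
Obtain $j_t$ by applying Lemma~\ref{lem:select} to the observables $\frac12(O_j-\Tr(O_j\xi_t)\id)$. The regret bound for matrix multiplicative weights~\cite{AK} states that $\sum_t\Tr[O_{j_t}(\rho-\xi_t)]\le2\sqrt{TL}$ for every sequence $(j_t)$ and every state $\rho$. Let $\bar\xi$ be the average of the $\xi_t$. By convexity,
\begin{equation}
\E\max_j\Tr[O_j(\rho-\bar\xi)]\le\frac1T\sum_t\E\max_j\Tr[O_j(\rho-\xi_t)]\le2\sqrt{\frac LT}+4\sqrt{\frac{\ln M}K}.
\end{equation}
The right side is at most $\eps/6$ once both $K$ and $T$ are at least $CL/\eps^2$. The maximum on the left is nonnegative, so by Markov's inequality it is at most $\eps/2$ with probability at least $2/3$. In that event $|\Tr(D_x\bar\xi)-\Tr(D_x\rho)|\le\eps$ for every $x$.
\end{proof}

\end{document}
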